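# Representing and computing higher-order derivatives of an $EC^r$ vector field's flow, with lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate, to any order $k\le r$, the flow of an event-selected $C^r$ vector field along a trajectory that meets $n$ surfaces of discontinuity at one point of $\mathbb R^d$. Council, Revzen, and Burden represented the first-order approximation, the Bouligand (B-)derivative, and evaluated it in $O(n^2d)$ operations. We construct a continuous piecewise-polynomial approximation of order $k$ whose error is uniform in the direction of perturbation, however the surfaces meet one another. For fixed $k$, this approximation and the one-sided derivatives through order $k$ are evaluated from dense Taylor data in $O(n^2d+nd^k)$ operations. For $n\le d$ we prove a matching lower bound for exact evaluation of these derivatives by deterministic algebraic computation trees. In particular, the B-derivative costs $\Theta(n^2d)$ in that model. Its cost falls to $O(n^2+nd)$ after an exponential-size table is prepared, and to $O(n(d+\log n)\log(2/\varepsilon))$ when crossing speeds have bounded ratio and a relative backward error $\varepsilon$ is allowed.

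**Key words.** nonsmooth dynamical system, Bouligand derivative, saltation matrix, higher-order approximation, algebraic computation tree

**AMS subject classifications.** 34A36, 49J52, 65D25, 68Q17

## 1. Introduction

Much of the local theory of smooth dynamical systems rests on Taylor's theorem. First derivatives of the flow enter tests for stability and stationarity, while higher derivatives enter Newton methods, sufficient conditions for optimality, and normal forms. These uses require an error estimate on a whole neighborhood and an approximation that can be evaluated at reasonable cost.

Both requirements are delicate for discontinuous vector fields. We consider the *event-selected* $C^r$ ($EC^r$) fields of Burden, Sastry, Koditschek, and Revzen [6], whose flows are piecewise-$C^r$. Near a point where $n$ surfaces of discontinuity meet, such a flow may have $n!$ pieces. Council, Revzen, and Burden [10] treated its first-order approximation, the *B-derivative*, for linearly independent surface normals. Their main theorem represents it by a triangulation with $2^n$ vertices, and their algorithm evaluates it in $O(n^2d)$ operations. They also noted an alternative using $O(dn\log n)$ time and $O(n!^d)$ space, and doubted that these bounds could be lowered in general.

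We make three contributions.

1. We extend the representation theorem from order one to every order $k\le r$, with a uniform remainder and no independence assumption (Theorem 5.4).
2. For fixed $k$, we compute the one-sided derivatives through order $k$ from dense Taylor data in $O(n^2d+nd^k)$ operations (Theorem 6.2). For $n\le d$, this is optimal among exact deterministic algebraic computation trees (Theorem 6.5). The difficult case of the lower bound is $k=1$, where the algorithm reads only $O(nd)$ numbers.
3. We show that first-order evaluation becomes faster with precomputation, or with a tolerance when crossing speeds have bounded ratio (Proposition 6.3).

Sections 2 and 3 give the algorithms and examples. Section 4 collects background for the proofs, which occupy Sections 5 and 6.

The closest work, [6, 10, 18], concerns first derivatives, as do the generalized sensitivities of [14]. The multi-contact integrator of [3] is also built on the first-order algorithm. At first order, dependent normals can be handled by an embedding described in [6, 18], so the novelty in Theorem 5.4 lies in $k\ge2$. Higher-order corrections for a single surface appear in [9, 11]. Uniform piecewise-polynomial expansions of programs built from smooth operations and absolute values are given in [12]. The composition formula for the flow in [6], however, has factors for all $2^n$ modes, so expanding it directly takes exponential time. We know of no earlier polynomial-time expansion for arbitrarily many surfaces, and no earlier matching lower bound.

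Several of our tools are borrowed. Crossing times serve as coordinates in [18] and in bang-bang control [1, 17]. Our contraction argument follows Robinson's nonsmooth implicit function theorem [19]. Counting transcendence degrees to bound operations goes back to Motzkin and Belaga; see [7, 8, 20]. Scheduling collision tests by lower bounds on impact times is familiar from [16].

## 2. Algorithm

We place the common point of the surfaces at the origin and write $[n]=\{1,\dots,n\}$. A *mode* is a subset $S\subseteq[n]$, which lists the surfaces already crossed.

**Definition 2.1** ([6]). Let $r\ge1$, let $U\subseteq\mathbb R^d$ be an open neighborhood of $0$, and let $h\in C^r(U,\mathbb R^n)$ with $h(0)=0$. A vector field $F$ is $EC^r$ at $0$ with respect to $h$ if:

1. for some $f>0$, we have $Dh_j\cdot F\ge f$ on $U$ for all $j$;
2. for each mode $S$, the restriction of $F$ to $D_S=\{h_j>0\text{ for }j\in S,\ h_j<0\text{ for }j\notin S\}$ extends to a $C^r$ field $F_S$ on $U$.

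Let $\psi_S$ be the flow of $F_S$, and put
$$\eta=Dh(0),\qquad \Gamma_S=F_S(0),\qquad a(S)=\eta\,\Gamma_S .$$
The rows of $\eta$ are denoted $\eta_j$. We call the numbers $a_j(S)$ *speeds*. They can all be taken positive (Section 4.2), and we always assume that they are.

### 2.1. Prescribed crossing times

Suppose that index $j$ joins the mode at a prescribed time $\tau_j$, wherever the state is at that time. Choose a permutation $\sigma$ such that $\tau$ lies in the cone
$$C_\sigma=\{\tau\in\mathbb R^n:\tau_{\sigma(1)}\le\dots\le\tau_{\sigma(n)}\}.$$
Write $S_0=\emptyset$, $S_i=\{\sigma(1),\dots,\sigma(i)\}$, $t_i=\tau_{\sigma(i)}$, and $t_0=t_{n+1}=0$. For small $\tau$ and small $v\in\mathbb R^d$, set
$$x_0=v,\qquad x_{i+1}=\psi_{S_i}(t_{i+1}-t_i,\,x_i)\quad(0\le i\le n).\tag{2.1}$$
The first and last steps may run backward in time. Define the *residual* $H$ and the *endpoint* $X$ by
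$$H_{\sigma(i)}(\tau,v)=h_{\sigma(i)}(x_i),\qquad X(\tau,v)=x_{n+1}.\tag{2.2}$$

Let $H^{[k]}$ and $X^{[k]}$ be obtained by taking the degree-$k$ Taylor polynomials at $(0,0)$ separately on each $C_\sigma\times\mathbb R^d$. In degree one,
$$H^{[1]}(\tau,v)=\eta v+A(\tau),\qquad X^{[1]}(\tau,v)=v+L(\tau),\tag{2.3}$$
where
$$A_{\sigma(i)}(\tau)=\sum_{l=0}^{i-1}(t_{l+1}-t_l)\,a_{\sigma(i)}(S_l),\qquad L(\tau)=-\sum_{i=1}^n t_i\,(\Gamma_{S_i}-\Gamma_{S_{i-1}}).\tag{2.4}$$
The map $\tau\mapsto L(-\tau)$ is the Lovász extension [15] of $S\mapsto\Gamma_S-\Gamma_\emptyset$.

### 2.2. First order

The map $A$ is invertible. Its inverse is computed by the event loop of [10], applied here to the values of the event functions.

> **Algorithm 1** (input $w\in\mathbb R^n$, output $A^{-1}(w)$).
>
> Set $y\leftarrow-w$, $\theta\leftarrow0$, $S\leftarrow\emptyset$. While $S\ne[n]$:
> 1. compute $a\leftarrow\eta\Gamma_S$;
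> 2. choose $j\notin S$ minimizing $-y_j/a_j$, and call the minimum $\Delta$;
> 3. set $\theta\leftarrow\theta+\Delta$, $y\leftarrow y+\Delta a$, $\tau_j\leftarrow\theta$, $S\leftarrow S\cup\{j\}$.
>
> Return $\tau$.

The nonsmooth factor of the B-derivative will be
$$B(v)=v+L\big(A^{-1}(-\eta v)\big).\tag{2.5}$$

### 2.3. Higher order

Each further order of accuracy takes one more call to Algorithm 1. The order of the crossings may change between calls.

> **Algorithm 2** (input $v\in\mathbb R^d$, output $Z_k(v)$).
>
> Set $\tau^{(0)}=0$. For $i=1,\dots,k$, set
> $$\tau^{(i)}=A^{-1}\Big(A(\tau^{(i-1)})-H^{[i]}(\tau^{(i-1)},v)\Big).$$
> Return $Z_k(v)=X^{[k]}(\tau^{(k)},v)$.

By (2.3), $Z_1=B$.

### 2.4. First order with a tolerance

Multiplying the rows of $\eta$ by positive numbers does not change $B$. Suppose they are scaled so that all speeds lie in a known interval $[1,\kappa]$. A surface whose *gap* $-\eta_jx$ equals $g$ cannot be reached in time less than $g/\kappa$, so it need not be examined sooner.

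> **Algorithm 3** (input $v$ and $\varepsilon\in(0,1)$, output an approximation to $B(v)$).
>
> Set $\theta\leftarrow\min_j(-\eta_jv/a_j(\emptyset))$, $x\leftarrow v+\theta\Gamma_\emptyset$, $S\leftarrow\emptyset$. Put every $j$ in a priority queue with key $\theta$. While the queue is nonempty:
> 1. remove an index $j$ with least key $\theta'$;
> 2. set $x\leftarrow x+(\theta'-\theta)\Gamma_S$, $\theta\leftarrow\theta'$, $g\leftarrow-\eta_jx$;
> 3. if $g\le\varepsilon\|\eta v\|_\infty$, add $j$ to $S$; otherwise reinsert $j$ with key $\theta+g/\kappa$.
>
> Return $x-\theta\Gamma_{[n]}$.

## 3. Applications

In these examples $Z$ denotes the exact map that $Z_k$ approximates: $Z(v)=X(\tau,v)$, where $\tau$ solves $H(\tau,v)=0$ (Lemma 5.3).

### 3.1. Two curved surfaces

In $\mathbb R^4$, take $h_1=x_1$ and $h_2=x_1-g(x_2,x_3)$, where $g$ is a quadratic polynomial with $g(0)=0$. Let $F_{\{1\}}=e_1+e_4$, and let $F_S=e_1$ in the other modes. Then $H=h(v)+\tau$ and $X=v+(\tau_2-\tau_1)_+e_4$, so
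$$Z(v)=Z_2(v)=v+g(v_2,v_3)_+\,e_4 .$$

For $g=x_3^2$ the surfaces are tangent and $B$ is the identity. The thin region between them can be discarded at first order, as in [6, 10], but it supplies the entire second-order term.

For $g=x_2+x_3^2$ the surfaces are transverse. Along rays, $Z(\alpha v)=\alpha B(v)+\alpha^2B_2(v)+o(\alpha^2)$ as $\alpha\downarrow0$. Here $B_2(v)=v_3^2e_4$ if $v_2\ge0$, and $B_2(v)=0$ otherwise. On the parabola $v=(0,-v_3^2/2,v_3,0)$, the sum $B+B_2$ has error $v_3^2/2$. Thus summing directional derivatives does not give a uniform second-order approximation.

### 3.2. Mechanical systems with soft unilateral constraints

Let the state be $(q,\dot q)$. Suppose that $h$ depends only on $q$, and that in contact mode $S$ the acceleration at the event is $\gamma_S$. The speeds $Dh_j\,\dot q$ do not depend on the mode, so $A$ is diagonal and
$$B(\delta q,\delta\dot q)=\Big(\delta q,\ \delta\dot q-\sum_{i=1}^n\tau_{\sigma(i)}(\gamma_{S_i}-\gamma_{S_{i-1}})\Big),\qquad \tau_j=-\frac{Dh_j\,\delta q}{Dh_j\,\dot q},$$
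where $\sigma$ sorts $\tau$. Each call to Algorithm 1 can be replaced by $n$ divisions. The count in Theorem 6.2 then becomes $O(nd^k+n\log n)$. Dependent normals occur naturally here: for a rigid body landing on a plane, they span at most three dimensions however many feet touch down.

## 4. Background

### 4.1. Piecewise-polynomial functions

A map is *piecewise-polynomial* if its domain is a finite union of semialgebraic sets on each of which it is polynomial. This property is preserved by composition. The *B-derivative* of a locally Lipschitz map $g$ at $x$, when it exists, is the positively homogeneous map $Dg(x;\cdot)$ satisfying $g(x+\delta x)=g(x)+Dg(x;\delta x)+o(\|\delta x\|)$.

### 4.2. Integral curves of an $EC^r$ vector field

If $0\in\overline{D_S}$, then $a_j(S)\ge f$ for all $j$ by continuity. At least one such mode exists, because the surfaces are nowhere dense. For that mode, $-\alpha\Gamma_S\in D_\emptyset$ for small $\alpha>0$, so $0\in\overline{D_\emptyset}$ too. If $0\notin\overline{D_S}$, we shrink $U$ until $D_S$ is empty and let $F_S$ be any $C^r$ field with positive speeds, for example $F_\emptyset$. After shrinking again,
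$$Dh_j\cdot F_S>0\quad\text{on }U\text{ for all }j,S.\tag{4.1}$$

Along an absolutely continuous integral curve of $F$ in $U$, every $h_j$ increases strictly. Just after passing a point $y$, the curve is therefore in mode $\{j:h_j(y)\ge0\}$, and just before it is in mode $\{j:h_j(y)>0\}$. Uniqueness for the fields $F_S$ then gives uniqueness for $F$ in both time directions. We write $\phi$ for the flow of $F$.

### 4.3. Algebraic computation trees

An *algebraic computation tree* [4, 7] is a finite rooted tree whose internal nodes each have at most two operands. An operand is an input, an arbitrary real constant, or the result of an ancestor. A node either applies one of $+,-,\times,\div,\sqrt{\ }$ or branches on a comparison. Each leaf names results of its ancestors as the output. The cost is the depth of the tree. An input is *read* when it occurs as an operand, and unread inputs cost nothing.

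We use quantifier elimination in the following form [5, Ch. 2]. If $K$ is a subfield of $\mathbb R$, a set defined by a first-order formula over the ordered field $\mathbb R$ with parameters in $K$ is a finite Boolean combination of sign conditions on polynomials over $K$. In particular, this holds for the set of inputs following a given path, with $K$ generated by the constants on that path.

## 5. Representation

In the state variable, the flow can fail to be smooth along curved sets that meet in degenerate ways. In the variable $\tau$, the maps $H$ and $X$ can fail to be smooth only on the fixed hyperplanes $\tau_i=\tau_j$. As a result, $H-A$ has a small Lipschitz constant in $\tau$. We first invert $A$, then solve $H=0$ by contraction, and finally estimate the error of Algorithm 2.

### 5.1. Crossing times of the sampled system

For $\tau\in\mathbb R^n$ and $v\in\mathbb R^d$, consider the polygonal curve
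$$\tilde\xi(\theta)=v+\theta\Gamma_\emptyset+\int_{-\infty}^{\theta}\big(\Gamma_{\{j:\tau_j\le\theta'\}}-\Gamma_\emptyset\big)\,d\theta'.\tag{5.1}$$
By (2.4),
$$\eta_j\tilde\xi(\tau_j)=\eta_jv+A_j(\tau),\qquad \tilde\xi(\theta)=v+L(\tau)+\theta\Gamma_{[n]}\quad\text{for large }\theta.\tag{5.2}$$
Hence $A$ and $L$ are well defined and continuous. They are linear on each $C_\sigma$.

**Lemma 5.1.** *The map $A:\mathbb R^n\to\mathbb R^n$ is a bijection. Its inverse is piecewise-linear and Lipschitz, and is computed by Algorithm 1.*

*Proof.* Since speeds are positive, each pass of Algorithm 1 ends with $y_j=0$ for the chosen index and $y_l\le0$ for all indices not yet chosen. Thus $\Delta\ge0$ after the first pass, and the output lies in $C_\sigma$, where $\sigma$ is the order of the choices. By (2.4), the equation $y_j=0$ says $A_j(\tau)=w_j$. So $A$ is onto.

Suppose $A(\tau)=A(\tau')$ with $\tau\ne\tau'$. Among the indices where they differ, choose $j$ minimizing $\min(\tau_j,\tau_j')$, and assume $\tau_j<\tau'_j$. The curves $\tilde\xi,\tilde\xi'$ given by (5.1) with $v=0$ agree up to time $\tau_j$. Since $\eta_j\tilde\xi'$ increases strictly,
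$$A_j(\tau)=\eta_j\tilde\xi'(\tau_j)<\eta_j\tilde\xi'(\tau_j')=A_j(\tau'),$$
a contradiction.

Finally, $A^{-1}$ is linear on each of the finitely many closed convex cones $A(C_\sigma)$, which cover $\mathbb R^n$. Subdividing a segment among these cones gives the Lipschitz bound. ∎

When $\tau=A^{-1}(-\eta v)$, the function $\eta_j\tilde\xi$ changes sign exactly at $\tau_j$. The curve then moves with velocity $\Gamma_S$, where $S$ is the set of hyperplanes $\ker\eta_j$ it has crossed. Following [6], we call it the *sampled trajectory* of $v$.

### 5.2. Crossing times of the flow

Put $G_v(\tau)=A^{-1}\big(A(\tau)-H(\tau,v)\big)$. Its fixed points are the solutions of $H(\tau,v)=0$.

**Lemma 5.2.** *The maps $H$ and $X$ are well defined and Lipschitz near $(0,0)$. Moreover:*

1. *For $1\le k\le r$, the maps $H^{[k]}$ and $X^{[k]}$ are well defined, locally Lipschitz, and piecewise-polynomial. They differ from $H$ and $X$ by $o(\|(\tau,v)\|^k)$, and by $O(\|(\tau,v)\|^{k+1})$ if $k<r$.*
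2. *For small $\varrho$ and $\|\tau\|,\|\tau'\|,\|v\|\le\varrho$,*
$$\|G_v(\tau)-G_v(\tau')\|\le\omega(\varrho)\|\tau-\tau'\|,\tag{5.3}$$
*where $\omega(\varrho)\to0$ as $\varrho\to0$, and $\omega(\varrho)=O(\varrho)$ if $r\ge2$.*

*Proof.* For fixed $\sigma$, formulas (2.1) and (2.2) define $C^r$ maps $H^\sigma,X^\sigma$ on a full neighborhood of $(0,0)$. If $\tau\in C_\sigma\cap C_{\sigma'}$, the two compositions differ only in steps of zero duration, so their values agree. The same holds at $(\alpha\tau,\alpha v)$ for small $\alpha\ge0$. Comparing coefficients of $\alpha$ shows that the Taylor polynomials also agree at $(\tau,v)$. The Lipschitz bounds follow by subdividing segments among the cones. The remainder bounds follow from Taylor's theorem for the finitely many maps $H^\sigma,X^\sigma$.

On $C_\sigma$, the map $A$ equals $D_\tau H^\sigma(0,0)$. Subdividing the segment from $\tau$ to $\tau'$ gives (5.3) with
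$$\omega(\varrho)=\operatorname{Lip}(A^{-1})\,\max_\sigma\ \sup_{\|\tau\|,\|v\|\le\varrho}\|D_\tau H^\sigma(\tau,v)-D_\tau H^\sigma(0,0)\|.$$
This function has the stated behavior because $H^\sigma$ is $C^r$. ∎

Now let $0<s<t$ and $\phi(s,x)=0$. Suppose that $F$ is $C^r$ near every point of $\phi([0,t]\setminus\{s\},x)$. For a small fixed $b>0$, define
$$\Phi^-(y)=\psi_\emptyset\big(b,\phi(s-b,y)\big),\qquad \Phi^+(y)=\phi\big(t-s-b,\psi_{[n]}(b,y)\big).$$
These are the incoming and outgoing smooth flows, continued to the event time. By Section 4.2, they are $C^r$ near $x$ and $0$ respectively, with $\Phi^-(x)=0$ and $\Phi^+(0)=\phi(t,x)$.

**Lemma 5.3.** *For small $v$, the equation $H(\tau,v)=0$ has a unique small solution $\tau(v)$, and $\tau(v)=O(\|v\|)$. With $Z(v)=X(\tau(v),v)$,*
$$\phi(t,y)=\Phi^+\big(Z(\Phi^-(y))\big)\quad\text{for all }y\text{ near }x.\tag{5.4}$$

*Proof.* Fix $\varrho$ with $\omega(\varrho)\le1/2$. Since $G_v(0)=A^{-1}(-h(v))=O(\|v\|)$, for small $v$ the map $G_v$ is a contraction of the closed $\varrho$-ball into itself. Its fixed point satisfies $\|\tau(v)\|\le2\|G_v(0)\|$.

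Take $v=\Phi^-(y)$ and $\tau=\tau(v)$. Define a continuous curve on $[-b,b]$ by
$$\xi(\theta)=\begin{cases}\psi_\emptyset(\theta,v),&\theta\le t_1,\\ \psi_{S_i}(\theta-t_i,x_i),&t_i\le\theta\le t_{i+1},\ 1\le i<n,\\ \psi_{[n]}(\theta,Z(v)),&\theta\ge t_n.\end{cases}$$
For $y$ near $x$, the curve stays in $U$. By (4.1), $h_j\circ\xi$ increases strictly, and it vanishes at $\tau_j$ because $H(\tau,v)=0$. Except at finitely many times, the prescribed mode is therefore the mode of the region containing $\xi(\theta)$. Thus $\xi$ is an integral curve of $F$. It starts at $\phi(s-b,y)$, so $\phi(s+b,y)=\psi_{[n]}(b,Z(v))$, which gives (5.4). ∎

The map $Z$ is the zero-time discontinuity mapping of [11], here for $n$ surfaces.

### 5.3. Expansion of $\phi$

**Theorem 5.4.** *Let $F$ be $EC^r$ at $0$ with respect to $h:U\to\mathbb R^n$, with no condition on the rank of $Dh(0)$. Let $0<s<t$ and $\phi(s,x)=0$, and suppose $F$ is $C^r$ near every point of $\phi([0,t]\setminus\{s\},x)$. For each integer $1\le k\le r$, the map $Z_k$ of Algorithm 2 is locally Lipschitz and piecewise-polynomial, and*
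$$\phi(t,x+\delta x)=\Phi^+\Big(Z_k\big(\Phi^-(x+\delta x)\big)\Big)+o(\|\delta x\|^k)\qquad(\delta x\to0).\tag{5.5}$$
*If $k<r$, the remainder is $O(\|\delta x\|^{k+1})$. In particular,*
$$D_x\phi(t,x;\delta x)=D\Phi^+(0)\,B\big(D\Phi^-(x)\,\delta x\big),\tag{5.6}$$
*and on the cone $\{v:-\eta v\in A(C_\sigma)\}$ the map $B$ is the product of saltation matrices*
$$M_n\cdots M_1,\qquad M_i=I+\frac{(\Gamma_{S_i}-\Gamma_{S_{i-1}})\,\eta_{\sigma(i)}}{a_{\sigma(i)}(S_{i-1})}.\tag{5.7}$$

*Proof.* By Lemmas 5.1 and 5.2, the iterates $\tau^{(i)}$ and the output $Z_k$ are locally Lipschitz, piecewise-polynomial functions of $v$ that vanish at $0$. In particular, $\tau^{(i)}=O(\|v\|)$.

Let $\epsilon_i=\|\tau^{(i)}-\tau(v)\|$, so that $\epsilon_0=O(\|v\|)$. Compare $\tau^{(i)}$ with $G_v(\tau^{(i-1)})$, and the latter with $G_v(\tau(v))=\tau(v)$. By (5.3), for a constant $C$,
$$\epsilon_i\le\omega(C\|v\|)\,\epsilon_{i-1}+\operatorname{Lip}(A^{-1})\,\big\|(H-H^{[i]})(\tau^{(i-1)},v)\big\|.$$
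Assume $\epsilon_{i-1}=O(\|v\|^i)$. If $i<r$, then $r\ge2$, and both terms are $O(\|v\|^{i+1})$ by Lemma 5.2. If $i=r$, both are $o(\|v\|^r)$. By induction, $\epsilon_k=o(\|v\|^k)$, and $\epsilon_k=O(\|v\|^{k+1})$ if $k<r$. The same estimates hold for
$$\|Z(v)-Z_k(v)\|\le\operatorname{Lip}(X)\,\epsilon_k+\big\|(X-X^{[k]})(\tau^{(k)},v)\big\|.$$
Since $\Phi^\pm$ are locally Lipschitz, (5.4) gives (5.5). For $k=1$, the map $Z_1=B$ is Lipschitz and positively homogeneous, so linearizing $\Phi^\pm$ gives (5.6).

Finally, suppose $\tau=A^{-1}(-\eta v)\in C_\sigma$. Put $v_0=v$ and $v_i=v_{i-1}-t_i(\Gamma_{S_i}-\Gamma_{S_{i-1}})$, so that $v_n=B(v)$. The sampled trajectory satisfies $\tilde\xi(t_i)=v_{i-1}+t_i\Gamma_{S_{i-1}}\in\ker\eta_{\sigma(i)}$. Hence $t_i=-\eta_{\sigma(i)}v_{i-1}/a_{\sigma(i)}(S_{i-1})$, and $v_i=M_iv_{i-1}$. ∎

**Remark 5.5.** For $\operatorname{rank}\eta=n$, formulas (5.6) and (5.7) recover the main theorem of [10]; the factors $M_i$ originate in [2]. Because $Z_k$ is locally Lipschitz, $\Phi^\pm$ may be replaced in (5.5) by their degree-$k$ Taylor polynomials. The pieces of $Z_k$ may have degree greater than $k$, but at most $k\cdot k!$.

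For fixed $v$, the function $\alpha\mapsto Z_k(\alpha v)$ is a polynomial on some interval $[0,\alpha_0)$. We can therefore define the *one-sided derivatives* $B_1=B,B_2,\dots,B_k$, normalized as Taylor coefficients, by
$$Z(\alpha v)=\sum_{i=1}^k\alpha^iB_i(v)+o(\alpha^k)\qquad(\alpha\downarrow0).\tag{5.8}$$

## 6. Computation

As in [10], we count the work done at the event and take the smooth maps $\Phi^\pm$ as given. The *order-$k$ data* are dense arrays of the Taylor coefficients at $0$ of $h$ through degree $k$, and of each $F_S$ through degree $k-1$. Any coefficient can be accessed at unit cost. For $k=1$, the data are $\eta$ and the table $\Gamma=(\Gamma_S)$.

### 6.1. Constructing the B-derivative

Formula (2.5) uses the $2^nd$ entries of $\Gamma$ directly, without solving for the vertices of a triangulation. For independent normals, this number of parameters is within a factor of two of the minimum.

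**Proposition 6.1.** *Fix $\eta$ of rank $n$. Suppose a family of functions $\mathbb R^d\to\mathbb R^d$ has $N$ real parameters, and that its value at each point is locally Lipschitz in the parameters. If the family contains $B$ for every table with positive speeds, then $N\ge2^{n-1}d$.*

*Proof.* Start from any table with positive speeds, and fix $\Gamma_\emptyset$ and all $a_j(S)$ with $j\notin S$. By (2.4), this fixes $A$. Let $\mathbb 1_S$ be the indicator vector of $S$, and choose $v_S$ with $\eta v_S=-A(-\mathbb 1_S)$. Then
$$B(v_S)=v_S+\Gamma_S-\Gamma_\emptyset .$$
The vectors $\Gamma_S$ with $S\ne\emptyset$ still range independently over nonempty open subsets of affine spaces of dimension $d-n+|S|$. So the tuples $(B(v_S))_S$ form a set of dimension
$$(2^n-1)(d-n)+n2^{n-1}\ge2^{n-1}d.$$
A locally Lipschitz map does not increase Hausdorff dimension. ∎

### 6.2. Evaluating the derivatives

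**Theorem 6.2.** *Fix $k\le r$. For all $n$ and $d$, the vectors $Z_k(v)$ and $B_1(v),\dots,B_k(v)$ can be computed from $v$ and the order-$k$ data in $O(n^2d+nd^k)$ arithmetic operations and comparisons. The constant depends only on $k$.*

*Proof.* Algorithm 1 makes $n$ passes of cost $O(nd)$. In Algorithm 2, the value $A(\tau^{(i-1)})$ is known from the preceding call. It remains to evaluate $H^{[i]}$ and $X^{[i]}$ for $i\le k$.

Sort $\tau$, replace $(\tau,v)$ by $(\beta\tau,\beta v)$, and carry out (2.1) in Taylor arithmetic modulo $\beta^{k+1}$, as in [13]. To pass from $x_l$ to $x_{l+1}$, start with $y(\theta)=x_l$ and apply $k$ Picard iterations
$$y(\theta)\leftarrow x_l+\beta\,(t_{l+1}-t_l)\int_0^\theta F_{S_l}(y(\theta'))\,d\theta',$$
then set $\theta=1$. The initial error is $O(\beta)$, and each iteration gains a factor $O(\beta)$. Since $y=O(\beta)$, replacing $F_{S_l}$ by its Taylor polynomial of degree $k-1$ changes the result by $o(\beta^k)$.

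All the truncated series have degree at most $k$ in both $\beta$ and $\theta$. One step of (2.1) therefore costs $O(d^k)$, as does substitution into the Taylor polynomial of one $h_j$. Truncating at degree $i$ and setting $\beta=1$ gives $H^{[i]}$ and $X^{[i]}$ in $O(nd^k+n\log n)$ operations. This proves the bound for $Z_k$.

To obtain (5.8), run the whole procedure on $\alpha v$ with $\alpha$ symbolic. Decide each comparison by the sign of the lowest-order nonzero coefficient, which is correct for all small $\alpha>0$. The only divisors are speeds and integers. Every intermediate quantity is thus a polynomial in $\alpha$ of degree bounded in terms of $k$, and the cost changes by a constant factor. ∎

**Proposition 6.3.**

1. *If the vectors $a(S)$ are tabulated in advance, $B(v)$ can be computed exactly in $O(n^2+nd)$ operations, with total storage $O(2^n(n+d))$.*
2. *If all speeds lie in $[1,\kappa]$, Algorithm 3 uses $O\big(\kappa n(d+\log n)\log(2\kappa/\varepsilon)\big)$ operations and no precomputation. It returns*
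$$v+L\big(A^{-1}(-\eta v-g)\big)\quad\text{for some }g\text{ with }0\le g_j\le\varepsilon\|\eta v\|_\infty .$$
*Its distance from $B(v)$ is at most $\Lambda\varepsilon\|\eta v\|_\infty$, where $\Lambda$ is the Lipschitz constant of $L\circ A^{-1}$ for the maximum norm on $\mathbb R^n$.*

*Proof.* With the table, each pass of Algorithm 1 costs $O(n)$. Computing $\eta v$ and $L(\tau)$ costs $O(nd)$. This proves the first part.

For the second part, put $\mu=\|\eta v\|_\infty$. Initially $|\theta|\le\mu$, so all gaps lie in $[0,(1+\kappa)\mu]$. Suppose an index is reinserted with gap $g$. It is next removed after time $g/\kappa$, during which its gap falls by an amount between $g/\kappa$ and $g$. The new gap lies in $[0,(1-1/\kappa)g]$. Each index is therefore removed at most $2+\kappa\ln((1+\kappa)/\varepsilon)$ times, and each removal costs $O(d+\log n)$.

Let $\hat\tau_j$ be the time at which $j$ joins $S$, and let $g_j\in[0,\varepsilon\mu]$ be its gap at that time. The algorithm follows the curve (5.1) for $\hat\tau$. By (5.2), $\eta v+A(\hat\tau)=-g$, and the output is $v+L(\hat\tau)$. ∎

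For $n\le d$, the first part gives $O(nd)$ time and $O(2^nd)$ space, improving both bounds of the point-location method in [10]. The output in the second part is exact for hyperplanes displaced to $\eta_jx=-g_j$. Its forward error depends on $\Lambda$, for which we claim no bound independent of $n$.

### 6.3. A lower bound for exact evaluation

The first-order algorithm spends $O(nd)$ operations to identify each next crossing. We show that this work can be neither avoided nor shared among crossings. The following lemma says that a short computation imposes only a few equations near a generic affine subspace.

**Lemma 6.4.** *Let $p>m$, let $E\in\mathbb R^{m\times p}$ have entries algebraically independent over $\mathbb Q$, and let $u\in\mathbb R^p$. Consider a computation tree of depth at most $T$ that is defined for all inputs $z\in\mathbb R^p$ near $u$. Arbitrarily close to $u$ there are a point $z^*\in u+\ker E$ and a smooth submanifold $\mathcal M\ni z^*$ such that:*

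1. *all points of $\mathcal M$ follow the same path;*
2. *the tangent space of $\mathcal M$ at $z^*$ contains $\ker E$;*
3. *the codimension $q$ of $\mathcal M$ satisfies $q\le(2T+p)/(p-m)$.*

*Proof.* The constants of the tree generate a countable field $K_0$. A polynomial that is not identically zero on $u+\ker E$ vanishes on a null subset of it. We can thus choose $z^*\in u+\ker E$ near $u$ so that every polynomial over $K_0$ vanishing at $z^*$ vanishes on all of $u+\ker E$. Let $K\subseteq K_0$ be generated by the at most $2T$ constants on the path of $z^*$.

Reorder coordinates so that $z_1^*,\dots,z^*_{p-q}$ is a transcendence basis of $K(z^*)$ over $K$. Put $K'=K(z_1^*,\dots,z^*_{p-q})$. For each of the remaining $q$ coordinates, take its minimal polynomial over $K'$ and clear denominators. This gives
$$f_i\in K[z_1,\dots,z_{p-q},z_i],\qquad f_i(z^*)=0,\qquad \partial_if_i(z^*)\ne0\qquad(p-q<i\le p).$$
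The gradients of the $f_i$ at $z^*$ are independent. Near $z^*$, their common zeros therefore form a manifold $\mathcal M$ of codimension $q$. By the choice of $z^*$, the $f_i$ vanish on $u+\ker E$, which proves (2).

We claim that every $g\in K[z]$ vanishing at $z^*$ vanishes on $\mathcal M$ near $z^*$. Identify $K'$ with $K(z_1,\dots,z_{p-q})$. The ring $K'[z_{p-q+1},\dots,z_p]/(f_i)_i$ is a tensor product of finite separable extensions of $K'$, hence a finite product of fields. Evaluation at $z^*$ factors through one of these fields, and $g$ is zero in that factor. Lift the idempotent of that factor and clear denominators. We obtain $e\in K[z]$ with $e(z^*)\ne0$ and with $eg$ in the ideal generated by the $f_i$. This proves the claim.

By Section 4.3, the inputs following the path of $z^*$ are described by the signs of finitely many polynomials over $K$. By the claim and continuity, each has constant sign on $\mathcal M$ near $z^*$. Shrinking $\mathcal M$ gives (1).

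For (3), let $G$ be the $q\times p$ matrix of gradients at $z^*$. Its entries lie in $K(z^*)$. By (2), its rows lie in the row space of $E$, which has dimension $m$. Complete them to a basis of that space by the rows of a matrix $G'$. Using row operations, we arrange that $G'$ vanishes in $q$ columns where $G$ is invertible, and contains an identity block in $m-q$ other columns. This leaves $(m-q)(p-m)$ unspecified entries of $G'$.

Now $E=C\binom{G}{G'}$ for some $m\times m$ matrix $C$. Counting generators of a field that contains the entries of $E$ gives
$$mp\le(2T+p)+m^2+(m-q)(p-m),$$
which is (3). ∎

**Theorem 6.5.** *For each $k\ge1$ there is $c_k>0$ such that, for all $1\le n\le d$, the following holds. Every algebraic computation tree that computes $B_1(v),\dots,B_k(v)$ from $v$ and the order-$k$ data, whenever $\operatorname{rank}\eta=n$ and all speeds are positive, has depth at least*
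$$c_k\,(n^2d+nd^k).$$
*For $k=1$ this remains true if the tree is required to be correct only when all speeds lie in $[2/3,4/3]$.*

*Proof.* We first treat $k=1$. For a constant table, $B(v)=v$. Taking $v$ with distinct coordinates shows that the depth is at least $d$. We may therefore assume $n\ge2^{13}$. Put
$$m=\lfloor n/4\rfloor,\qquad T=\lfloor2^{-13}md\rfloor,$$
so that $m\ge2^{11}$ and $d\ge4m$. It suffices to prove that the depth is at least $\lfloor m/6\rfloor T$.

*(i) Reduction to $m$ surfaces.* Fix $\eta\in\mathbb R^{m\times d}$ with entries algebraically independent over $\mathbb Q$. Fix $u$ with $\eta u=\mathbb 1$, and let $v=-u$. Any $m$ columns of $\eta$ are independent. Hence there is $R\ge1$ such that any speed vector in $[3/4,9/8]^m$ can be attained within distance $R$ of $u$, by changing only entries in any prescribed set of at least $m$ coordinates.

Call a table $(\Gamma_S)_{S\subseteq[m]}$ *admissible* if
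$$\|\Gamma_S-u\|\le R\quad\text{and}\quad\eta\Gamma_S\in[3/4,9/8]^m\quad\text{for all }S.$$
Adjoin $n-m$ normals close to $\eta_1$ so that all $n$ normals are independent. Extend the table by $\Gamma_S=\Gamma_{S\cap[m]}$. If the new normals are close enough to $\eta_1$, all speeds lie in $[2/3,4/3]$ for every admissible table. The sampled trajectory, and hence $B(v)$, is unchanged. Substitution in the given tree thus yields a tree of no greater depth that computes $B(v)$ for all admissible tables on $m$ surfaces.

*(ii) The adversary.* We assign entries of the table while descending the tree. After $i$ rounds, we maintain a node at depth $iT$ and a mode $S$ with $|S|=3i$, subject to three conditions.

- **(a)** All entries read so far are assigned, and every admissible completion of the table leads to this node.
- **(b)** For every admissible completion, the sampled trajectory passes through the same point in mode $S$. Its gaps there are $\lambda c_j$ for $j\notin S$, with $\lambda>0$ and $c_j\in[7/8,9/8]$.
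- **(c)** The vectors of some proper subsets of $S$ have been assigned completely and admissibly. In all other vectors, only entries already read are assigned, and these agree with $u$. At most $d/2$ entries of $\Gamma_S$ are assigned.

These conditions hold at the root, with $S=\emptyset$, the point $v$, and $\lambda=c_j=1$. Suppose they hold for some $i<\lfloor m/6\rfloor$. Steps (iii) to (v) carry out another round.

*(iii) Equalizing the gaps.* Call a strict superset of $S$ *heavy* if at least $d/4$ entries of its vector are assigned. At most $Tm/3$ entries have been read, so there are at most $4Tm/(3d)$ heavy modes.

Exclude a pair $\{j,j'\}$ disjoint from $S$ if $S\cup\{j,j'\}$, or a mode obtained from it by adding one index, is heavy. Each heavy mode excludes at most three pairs. So at most $4Tm/d\le m^2/2048$ pairs are excluded. At least $m/2$ indices lie outside $S$, and they form at least $m^2/16$ pairs. Choose a pair that is not excluded, and put $S'=S\cup\{j,j'\}$.

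The vector $\Gamma_S$ has at least $m$ unassigned entries. Complete it admissibly so that
$$a_l(S)=\begin{cases}1,&l\in S,\\ c_l,&l\in\{j,j'\},\\ c_l-1/8,&l\notin S'.\end{cases}$$
After time $\lambda$, the trajectory crosses surfaces $j$ and $j'$ together. It enters mode $S'$ with all remaining gaps equal to $\lambda/8$.

*(iv) Choosing the next crossing.* Let $I$ index the unassigned entries of $\Gamma_{S'}$, so $p=|I|>3d/4$. Let $E$ be the submatrix of $\eta$ with columns $I$. Regard the next $T$ levels of the tree as a tree whose input $z\in\mathbb R^I$ consists of these entries. Earlier results and assigned entries are treated as constants. Every other table entry is replaced by the corresponding entry of $u$. This tree is defined for $z$ near $u_I$, because the resulting tables are admissible.

Lemma 6.4 gives $z^*$ and $\mathcal M$, with
$$q\le\frac{2T+d}{d/2}\le\frac m{2048}+2 .$$
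Follow the common path of $\mathcal M$. Assign the previously unassigned entries outside $\Gamma_{S'}$ that it reads, using the values from $u$. We remain free to choose $z\in\mathcal M$, and the resulting speeds are $a(S')=\mathbb 1+E(z-z^*)$.

Let $W\subseteq\mathbb R^m$ be the image under $E$ of the tangent space of $\mathcal M$ at $z^*$. That tangent space contains $\ker E$, so $W$ has codimension $q$. Let $P$ be the orthogonal projection onto $W^\perp$. Then $\sum_l\|Pe_l\|_2^2=q$, so at most $256q\le3m/8$ indices have $\|Pe_l\|_2>1/16$.

No mode $S'\cup\{l\}$ was heavy before this step. Hence at most $2T/(d/4)\le m/1024$ of them now have more than $d/2$ assigned entries. At least $m/2$ indices lie outside $S'$. We can therefore choose $l\notin S'$ such that $\|Pe_l\|_2\le1/16$ and the vector of $S''=S'\cup\{l\}$ has at most $d/2$ assigned entries.

The vector $w=e_l-Pe_l$ lies in $W$ and satisfies
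$$|w_l-w_{l'}-1|\le\sqrt2/16<1/8\qquad(l'\ne l).$$
Choose a curve $z(\alpha)$ in $\mathcal M$ through $z^*$ along which $a(S')=\mathbb 1+\alpha w+o(\alpha)$. For small $\alpha>0$, surface $l$ is crossed strictly before all other remaining surfaces. At that moment, the gap of $l'\notin S''$ is
$$\frac\lambda8\Big(1-\frac{a_{l'}(S')}{a_l(S')}\Big)=\frac{\lambda\alpha}8\big(w_l-w_{l'}+o(1)\big).$$
Fix a sufficiently small $\alpha$ and assign $z=z(\alpha)$. Conditions (a), (b), and (c) now hold at the end of the path for $S''$, with $\lambda\alpha/8$ in place of $\lambda$.

*(v) The tree has not halted.* Suppose the path ended at a leaf. Complete the table with entries of $u$. The vector $\Gamma_{S''}$ has at least $d/2>m$ unread entries, so some small nonzero $\zeta\in\ker\eta$ is supported on them. Adding $\zeta$ to $\Gamma_{S''}$ preserves admissibility and leaves the output of the tree unchanged. It also preserves all speeds, and hence all crossing times.

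By (5.1) and (5.2), this modification changes $B(v)$ by $\zeta$ times the time spent in mode $S''$. That time is positive by (b), which contradicts correctness of the tree. The path therefore has length $T$, and the round is complete. Performing $\lfloor m/6\rfloor$ rounds proves the case $k=1$.

*(vi) Higher orders.* Let $k\ge2$. Since $n^2d\le nd^k$, it suffices to force $\Omega(nd^k)$ entries to be read, and we may assume $d\ge2$. Take $h_j=x_j$, the constant fields $F_S=\mathbb 1+\sum_{j\in S}e_j$, and a vector $v$ with distinct coordinates. For the perturbation $\alpha v$, surface $j$ is crossed at time $-\alpha v_j$, at a point $\alpha y$. For $l\ne j$, the coordinate $y_l$ equals $v_l-v_j$ or $2(v_l-v_j)$, and is therefore nonzero.

Now add to this one function $h_j$ a monomial $\pi$ of degree $k$ that does not involve $x_j$. The other coordinates evolve as before, and the crossing time becomes
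$$\tau_j=-\alpha v_j-\alpha^k\pi(y)+o(\alpha^k).$$
The $j$th coordinate of $Z(\alpha v)$ is $\alpha v_j-\tau_j$, so that coordinate of $B_k(v)$ changes by $\pi(y)\ne0$. On the original input, the tree must therefore read each of these $n\binom{d+k-2}{k}=\Omega(nd^k)$ coefficients. Each node reads at most two. ∎

## 7. Conclusion

At a multiple crossing, the flow of an $EC^r$ vector field has a uniform piecewise-polynomial approximation of each order $k\le r$, obtained from $k$ calls to the first-order event loop. For fixed $k$ and $n\le d$, exact evaluation of the one-sided derivatives from dense data has algebraic complexity $\Theta(n^2d+nd^k)$. This confirms, in that model, the optimality of the $O(n^2d)$ algorithm that its authors suspected in [10]. Proposition 6.3 shows how precomputation or a tolerance lowers the cost. Our lower bound does not cover randomized algorithms or bit complexity, and we leave the exact complexity for $n>d$ open.

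## References

[1] A. A. Agrachev, G. Stefani, and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim., 41 (2002), pp. 991–1014.

[2] M. A. Aizerman and F. R. Gantmacher, *Determination of stability by linear approximation of a periodic solution of a system of differential equations with discontinuous right-hand sides*, Quart. J. Mech. Appl. Math., 11 (1958), pp. 385–398.

[3] M. Anderson and S. Revzen, *Rapid integrator for a class of multi-contact systems*, arXiv:2402.00279, 2024.

[4] M. Ben-Or, *Lower bounds for algebraic computation trees*, in Proc. 15th ACM Symposium on Theory of Computing, 1983, pp. 80–86.

[5] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[6] S. A. Burden, S. S. Sastry, D. E. Koditschek, and S. Revzen, *Event-selected vector field discontinuities yield piecewise-differentiable flows*, SIAM J. Appl. Dyn. Syst., 15 (2016), pp. 1227–1267.

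[7] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[8] P. Bürgisser, T. Lickteig, and M. Shub, *Test complexity of generic polynomials*, J. Complexity, 8 (1992), pp. 203–215.

[9] R. Chawla, S. Seth, A. Rounak, and V. Pakrashi, *Higher-order transverse discontinuity mapping in Filippov systems: analysis and experimental validation using an electronic circuit*, arXiv:2506.18379, 2025.

[10] G. Council, S. Revzen, and S. A. Burden, *Representing and computing the B-derivative of an $EC^r$ vector field's $PC^r$ flow*, arXiv:2102.10702, 2021. Journal version: J. Comput. Nonlinear Dynam., 17 (2022), 091004.

[11] M. di Bernardo, C. J. Budd, A. R. Champneys, and P. Kowalczyk, *Piecewise-Smooth Dynamical Systems: Theory and Applications*, Springer, 2008.

[12] A. Griewank, T. Streubel, and C. Tischendorf, *On the abs-polynomial expansion of piecewise smooth functions*, Optim. Methods Softw., 36 (2021).

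[13] A. Griewank and A. Walther, *Evaluating Derivatives*, 2nd ed., SIAM, 2008.

[14] K. A. Khan and P. I. Barton, *Generalized derivatives for hybrid systems*, IEEE Trans. Automat. Control, 62 (2017), pp. 3193–3208.

[15] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983, pp. 235–257.

[16] B. Mirtich, *Impulse-Based Dynamic Simulation of Rigid Body Systems*, PhD thesis, University of California, Berkeley, 1996.

[17] L. Poggiolini and M. Spadini, *Bang-bang trajectories with a double switching time in the minimum time problem*, ESAIM Control Optim. Calc. Var., 22 (2016), pp. 688–709.

[18] S. Revzen and S. A. Burden, *Computing the Bouligand derivative of a class of piecewise-differentiable flows*, arXiv:1612.02763, 2016.

[19] S. M. Robinson, *An implicit-function theorem for a class of nonsmooth functions*, Math. Oper. Res., 16 (1991), pp. 292–309.

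[20] S. Winograd, *On the number of multiplications necessary to compute certain functions*, Comm. Pure Appl. Math., 23 (1970), pp. 165–179.
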